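\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ei}{\mathbb{E}_i}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde{\mathcal O}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Sparse Finite-Sum Optimization with Nearly Optimal\\ Oracle Complexity and Parallel Speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated variance reduced methods minimize an average of $n$ smooth convex functions with $\tO(n+\sqrt{\kappa n})$ gradient evaluations, and much work has gone into keeping this rate for sparse problems and concurrent threads. The lower bounds that justify the rate, however, need components with many variables. We determine the oracle complexity, up to a factor $n^{o(1)}$, when each component involves few coordinates and each coordinate occurs in few components. With $\tau$ overlapping queries it is $n+\tau\min\{\sqrt{\kappa/n},\sqrt n\}$. If the components are visited in an order fixed in advance, as in uniform sampling, it is $\min\{\sqrt{\kappa n},n^{3/2}\}$. This rests on two new results. The first is a deterministic algorithm that makes nearly linearly many queries in an accelerated number of rounds. The second is a matching lower bound on rounds, which holds for all randomized algorithms with polynomially many queries. Only oracle calls are counted throughout.
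\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}\Big\{F(x)\triangleq\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where each $f_i$ is convex and $L$-smooth, $F$ is $\sigma$-strongly convex, and $\kappa=L/\sigma$. The problem is \emph{sparse}: $f_i$ depends only on a set $T_i$ of at most $s$ coordinates, and no coordinate lies in more than $\Delta n$ of these sets.

Without sparsity the situation is well understood. SVRG~\cite{svrg} and SAGA~\cite{saga} need $\tO(n+\kappa)$ component gradients. Katyusha~\cite{katyusha} and MiG~\cite{mig} need $\tO(n+\sqrt{\kappa n})$, which cannot be improved~\cite{lanzhou,ws}.

Sparsity entered this line of work as a way to run many threads at once. Hogwild!~\cite{hogwild}, KroMagnon~\cite{mania} and ASAGA~\cite{leblond} keep their serial complexity if the number $\tau$ of overlapping iterations is small enough, which is called a \emph{linear speed-up}. Zhou, Shang and Cheng~\cite{mig} designed MiG to bring acceleration to this setting. Their accelerated sparse bound was serial and needed a strong restriction on the supports. Zhou, So and Cheng~\cite{zsc} removed the restriction and obtained $\tO(n+\sqrt{\kappa n})$ for $\tau=O(1/\sqrt\Delta)$.

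These works take $\sqrt{\kappa n}$ as the target, but its lower bounds do not apply when $s$ is small. In fact Dong, Jiang, Lee, Padmanabhan and Ye~\cite{dong} solve Problem~\eqref{prob} with $\tO(ns)$ queries for every $\kappa$. Their method is sequential, and it uses each answer to select the next component. It is not clear whether either feature is needed. So we ask:

\medskip
\textbf{What is the oracle complexity of a sparse finite sum, and how many threads can share that work?}
\medskip

Our answer has the following parts.
\begin{itemize}
\item \textbf{Few queries in few rounds.} A deterministic algorithm makes $\tO(\sum_i|T_i|)$ queries in $\tO(s\sqrt{\Delta\kappa})$ rounds (Theorem~\ref{thm:plc}). For small $s$, it has the query count of~\cite{dong} and the round count of accelerated gradient descent at the same time.
\item \textbf{A matching lower bound.} For each fixed $\delta>0$, there are instances with $\Delta=2/n$ and polylogarithmic $s$ that require $\min\{\kappa/n,n\}^{1/2-\delta}$ rounds, up to logarithmic factors, even with polynomially many queries (Theorem~\ref{thm:lower}). Thus neither the exponent of acceleration nor that of the $\sqrt n$ bound for interior-point methods (Theorem~\ref{thm:ipm}) can be improved on sparse problems.
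\item \textbf{The limit of linear speed-up.} When $s$ and $\Delta n$ are $n^{o(1)}$, the optimal serial complexity can be shared by about $\max\{n/\sqrt{\Delta\kappa},\sqrt n\}$ threads, and in general by no more (Corollary~\ref{cor}).
\item \textbf{The price of uniform sampling.} Methods whose order of components is fixed in advance have complexity about $\min\{\sqrt{\kappa n},n^{3/2}\}$. Accelerated variance reduction is therefore nearly optimal among them for $\kappa\le n^2$, while adaptive selection saves a factor of up to $\sqrt n$.
\end{itemize}
Table~\ref{tab} compares the bounds. Our algorithm solves a large convex program between rounds, so it shows what is possible in the oracle model and is not meant to replace lock-free methods in practice.

\begin{table}[t]
\centering
\caption{Oracle complexity with overlap $\tau\le n$, omitting logarithmic factors. The last row is for the sparse regime of Corollary~\ref{cor}.}\label{tab}
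\smallskip
\begin{tabular}{ll}
\toprule
Method & Complexity\\
\midrule
ASAGA~\cite{leblond}, asynchronous MiG~\cite{mig} & $n+\kappa$, if $\tau=O(1/\sqrt\Delta)$\\
AS-Acc-SVRG~\cite{zsc} & $n+\sqrt{\kappa n(1+\tau\sqrt\Delta)}$\\
Mini-batch Katyusha~\cite{katyusha} & $n+\sqrt{\kappa n}+\tau\sqrt{\Delta\kappa}$\\
Dong et al.~\cite{dong} & $\tau ns$\\
Robust interior point (\cite{lsz,dly}, Theorem~\ref{thm:ipm}) & $(n+\tau\sqrt n)\poly(s)$\\
\midrule
PLC (Theorem~\ref{thm:plc}) & $(n+\tau\sqrt{\Delta\kappa})\,s$\\
Lower bound (Theorem~\ref{thm:lower}) & $(n+\tau\min\{\sqrt{\Delta\kappa},\sqrt n\})\,n^{-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notations}\label{sec:not}

We write $\norm{\cdot}$ for the Euclidean norm, $\norm{z}_A^2=\ip{z}{Az}$, and $[x]_T$ for the restriction of $x$ to $T$. The symbol $\Ei$ is the average over $i\in[n]=\{1,\dots,n\}$. The minimizer of $F$ is $x^*$, and $\tO$ hides powers of $\log(2ns\kappa/\epsilon)$.

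\begin{assumption}[Sparse Setting]\label{ass}
Each $f_i$ is convex and $L$-smooth, and depends only on $[x]_{T_i}$, where $1\le|T_i|\le s$. Each coordinate belongs to at most $\Delta n$ supports. $F$ is $\sigma$-strongly convex. The supports and the constants are known.
\end{assumption}

Put $Z=\sum_i|T_i|$ and $K=\Delta\kappa$. Since $\Ei\norm{[z]_{T_i}}^2\le\Delta\norm z^2$, the function $F$ is $\Delta L$-smooth, and so $K\ge1$.

A \emph{query} $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A point $x$ is an \emph{$\epsilon$-solution} if $F(x)-F(x^*)\le\epsilon(F(0)-F(x^*))$. We assume $x^*\ne0$. Randomized algorithms must succeed with probability at least $2/3$ on every instance. We use three restrictions on adaptivity.
\begin{itemize}
\item \textit{Rounds.} The queries of a round depend only on answers from earlier rounds.
\item \textit{Overlap $\tau$.} Query $j$ depends only on the answers to queries $1,\dots,j-\tau$. The serial case is $\tau=1$.
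\item \textit{Oblivious order.} The sequence of indices is drawn independently of the instance, including its supports. The query points may be fully adaptive. This covers uniform sampling, shuffling and full passes.
\end{itemize}
An algorithm with overlap $\tau$ and $T$ queries has $\lceil T/\tau\rceil$ rounds. Conversely, an algorithm with $T$ queries in $T'$ rounds runs with overlap $\tau$ using $T+\tau T'$ queries, by wasting $\tau$ queries after each round.

\section{A Parallel Cutting-Plane Algorithm}\label{sec:upper}

This section gives two upper bounds. The first is the better one for $K\le n$ and the second for $K\ge n$, ignoring factors that depend on $s$ and logarithms.

\subsection{Parallel Local Cuts}

The algorithm estimates the minimizer together with the component gradients there. For $X=(x,g_1,\dots,g_n)$, with $g_i$ supported on $T_i$, define
\[
\norm X^2=\sigma\norm x^2+\tfrac1L\Ei\norm{g_i}^2,\qquad X(x)=(x,\nabla f_1(x),\dots,\nabla f_n(x)),\qquad X^*=X(x^*).
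\]
An epoch starts from a snapshot $\tilde X=(\tilde x,\tilde g_1,\dots,\tilde g_n)$ and a radius $R\ge\norm{\tilde X-X^*}$. For component $i$ we use the local coordinates and the quadratic form
\[
\xi_i(X)=(a,e)=\frac1R\Big(\sqrt{\tfrac\sigma\Delta}\,[x-\tilde x]_{T_i},\ \tfrac1{\sqrt L}[g_i-\tilde g_i]_{T_i}\Big),\qquad Q(a,e)=\sqrt K\ip ae-\norm e^2 .
\]
A \emph{graph point} of component $i$ is a point $\pi=\xi_i(X(x))$, and a query produces one. Each graph point gives a function
\[
c_\pi(\xi,\rho)=\rho-Q(\xi)+Q(\xi-\pi),\qquad \rho\in\R,
\]
which is affine in $(\xi,\rho)$ because the quadratic terms cancel.

We keep a weight $w_i$ and a polytope $P_i$ inside the cube $\mathcal B_i=[-6n\sqrt K,6n\sqrt K]^{2|T_i|+1}$. The \emph{entropic barrier} of a convex body $P$ is
\[
\varphi_P(\zeta)=\sup_y\Big\{-\ip y\zeta-\log\int_Pe^{-\ip yz}\,dz\Big\}.
\]
Let $\varphi_i=\varphi_{P_i}+\log\vol\mathcal B_i$, which is nonnegative (take $y=0$). For $\rho\in\R^n$ define
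\begin{gather*}
\mathcal A=\{X:\ \Ei g_i+\sigma(x-\tilde x)=0\},\qquad \Gamma(X,\rho)=\Ei\big[\rho_i-Q(\xi_i(X))\big],\\
\Psi(X,\rho)=\frac{\norm{X-\tilde X}^2}{R^2}+\alpha\,\Ei\Big[\frac{w_i}{|T_i|}\,\varphi_i(\xi_i(X),\rho_i)\Big].
\end{gather*}
The parameter $\alpha$ is inverse polylogarithmic and is fixed in the proof. Algorithm~\ref{alg} states the method, which we call Parallel Local Cuts (PLC).

\begin{algorithm}[t]
\caption{PLC}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} number of epochs $\mathcal S$, parameters $\alpha$ and $\eta=1/250$.
\STATE $\tilde X=X(0)$, $R=\sqrt{2/\sigma}\,\norm{\nabla F(0)}$;
\FOR{$\mathcal S$ epochs}
\STATE For all $i$ in parallel, find a graph point $\pi_i$ with $\norm{\pi_i}\le3\norm{\xi_i(X^*)}+1$ (Lemma~\ref{lem:seed});
\STATE $P_i=\mathcal B_i\cap\{c_{\pi_i}\ge-\eta\}$, $w_i=1+n|T_i|/Z$;
\WHILE{$\inf\{\Psi(X,\rho):X\in\mathcal A,\ \Gamma(X,\rho)\le-2\eta\}\le4$}
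\STATE Let $(X,\rho)$ attain the infimum, and write $\xi_i=\xi_i(X)$;
\IF{$\norm{\xi_i-\pi_i}^2>w_i$ for some $i$}
\STATE Double $w_i$ for all such $i$;
\ELSE
\STATE In one round, query at $x$ every $i$ in $S=\{i:Q(\xi_i)-\rho_i\ge\eta\}$;
\STATE For $i\in S$, intersect $P_i$ with $\{c_\pi\ge-\eta\}$, where $\pi$ is its new graph point;
\ENDIF
\ENDWHILE
\STATE Choose any $(X,\rho)$ with $X\in\mathcal A$, $\Gamma\le0$ and $\Psi\le4$; set $\tilde X=X$, $R=0.9R$;
\ENDFOR
\STATE \textbf{return} $\tilde x$.
\end{algorithmic}
\end{algorithm}

Three remarks explain the design.
\begin{itemize}
\item \textit{The variable $\rho$.} The number $\rho_i$ stands for $Q(\xi_i)$. With it, cocoercivity of $\nabla f_i$ becomes a linear cut in dimension $2|T_i|+1$. The form $Q$ is indefinite, but $\Gamma$ is strongly convex in $X$ on $\mathcal A$.
\item \textit{Choice of $S$.} If $\rho_i\le Q(\xi_i)-\eta$, the query cuts off the current point whatever the answer is. Hence no query is wasted.
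\item \textit{The weights.} One component contributes at most $\sqrt Kw_i$ to $-n\Gamma$, so the set $S$ has total weight $\Omega(n/\sqrt K)$. This bounds the number of rounds. A maximal inequality shows that the average weight stays polylogarithmic.
\end{itemize}

All proofs are in the Supplementary Material.

\begin{theorem}[Few Queries in Few Rounds]\label{thm:plc}
Let Assumption~\ref{ass} hold, let $\epsilon\in(0,1)$, and put $\ell=\log(2nsK/\epsilon)$. With $\mathcal S=O(\log(2K/\epsilon))$ epochs, PLC finds an $\epsilon$-solution using $O(Z\ell^4)$ queries in $O(s\sqrt{\Delta\kappa}\,\ell^4)$ rounds. With overlap $\tau$, its oracle complexity is $\tO(Z+\tau s\sqrt{\Delta\kappa})$.
\end{theorem}

\subsubsection{Comparison Between PLC and Related Methods}

The closest work is~\cite{dong}. From it we take the idea of keeping one low-dimensional polytope per component and measuring progress with the entropic barrier. That method needs no smoothness, but it makes its $\tO(Z)$ queries one after another. The new step here is to force many useful cuts at a single point. Linearizing a monotonicity inequality with an extra variable goes back to Fitzpatrick~\cite{fitz}, and the points $\pi_i$ come from Minty's parametrization~\cite{minty}. Weight doubling is in the spirit of Clarkson~\cite{clarkson}. The special case $s=2$ is studied in~\cite{twosparse}.

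\subsection{Very Ill-Conditioned Objectives}

For $K>n$ an interior-point method takes fewer rounds.

\begin{theorem}[Interior Point]\label{thm:ipm}
Under Assumption~\ref{ass}, a randomized algorithm finds an $\epsilon$-solution using $\tO(n\poly(s))$ queries in $\tO(\sqrt n\poly(s))$ rounds. It queries each component at most once per round.
\end{theorem}

We do not claim this as new. It adapts the robust interior-point method of~\cite{lsz,dly}, whose query count for decomposable problems is discussed in~\cite{dong}. We include a proof because we need the round count when the barrier is only estimated by sampling.

\section{Lower Bounds for Parallel and Asynchronous Methods}\label{sec:lower}

We now show that the smaller of the two round counts above is nearly optimal.

\subsection{A Hard Sparse Instance}

Fix $\delta\in(0,1/2)$ and $C\ge2$. For $n\ge2$ and $\kappa\ge n$, let $N=\min\{n,\kappa/n\}$ and
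\begin{gather*}
\Lambda=\lceil(C+1)\ln n+3\rceil,\quad b=\lceil(144\Lambda)^{1/\delta}\rceil,\quad m=6\Lambda,\quad q=24b,\quad B=bmq,\quad p=288b^4\Lambda,\\
\lambda=\frac1{2b},\qquad \omega_k=(1+\lambda)^{b-k},\qquad \bar\omega=\sum_{k=1}^b\omega_k,\qquad \beta=\frac{\lambda}{(2+\lambda)(2\bar\omega-1)}.
\end{gather*}
Assume $N\ge B^2$. Let $r\ge1$ be the largest integer with $B^{r+1}\le N$, and let $D=b^r$.

\textit{The tree.} There is one component for each node of a complete $B$-ary tree of height $r$. Each node has a time interval, and the root has $[0,D]$. An internal node splits its interval evenly at integers $j_0<j_1<\dots<j_b$. Its children are indexed by $(k,h,c)\in[b]\times[m]\times[q]$, and child $(k,h,c)$ has the interval $[j_{k-1},j_k]$. Leaves have intervals of length one.

\textit{The variables.} Each node owns a triple $(t,y^-,y^+)\in\R\times\R^p\times\R^p$. An internal node also owns $y_1,\dots,y_{b-1}\in\R^p$, and we set $y_0=y^-$ and $y_b=y^+$. The support $T_u$ consists of the variables owned by $u$ and the triples $(t_{khc},y^-_{khc},y^+_{khc})$ of its children. Each coordinate lies in at most two supports, and
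\[
|T_u|\le s_0\triangleq(B+b)(2p+1)=(C\log_2n)^{O(1/\delta)}.
\]

\textit{The random data.} Let $v_0,\dots,v_D$ be uniform unit vectors in $\R^p$. For each $(k,h)$, each internal node \emph{selects} one child $(k,h,c)$, with $c$ uniform in $[q]$. All these choices are independent. We write $(t_{kh},y_{kh}^-,y_{kh}^+)$ for the triple of the selected child. The root is \emph{active}, and so is every selected child of an active node.

\textit{Public constraints.} The closed convex set $\mathcal M_u\subseteq\R^{T_u}$ requires $\norm{y^-}\le t$ and $\norm{y^+}\le t$. For an internal node it also requires, for all $k,h,c$,
\begin{equation}\label{public}
t_{khc}\ge0,\quad\sum_{c'}t_{khc'}=t,\quad\norm{y_{k-1}-y^-_{khc}}\le t-t_{khc},\quad\norm{y_k-y^+_{khc}}\le t-t_{khc}.
\end{equation}
For the root it further requires $t=1$ and $y^-=v_0$. The vector $v_0$ is given to the algorithm.

\textit{Hidden constraints.} For a node $u$ with interval $[j,j']$ define the linear form
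\[
E_u=\big(t-\ip{v_{j'}}{y^+}\big)-(1+\lambda)\big(t-\ip{v_j}{y^-}\big).
\]
A leaf has the single hidden constraint $E_u\le0$. For an internal node put $a_k=\ip{v_{j_k}}{y_k}$. Its hidden constraints are, for all $k,h$,
\begin{align*}
I_{kh}&\triangleq\ip{v_{j_{k-1}}}{y_{k-1}-y^-_{kh}}-\beta(t-t_{kh})\le0,\\
O_{kh}&\triangleq\ip{v_{j_k}}{y^+_{kh}-y_k}-\beta(t-t_{kh})\le0,\\
H&\triangleq\frac1m\sum_{k,h}\omega_k(t_{kh}-a_0)-\frac12(t-a_0)\le0.
\end{align*}
If $u$ is active, let $\mathcal K_u$ be the set of points of $\mathcal M_u$ that satisfy its hidden constraints. Otherwise let $\mathcal K_u=\mathcal M_u$.

\textit{The functions.} With $\mu=(\kappa/n-1)^{-1}$, set
\[
f_u(x)=\tfrac12\dist^2([x]_{T_u},\mathcal K_u)+\tfrac\mu2\norm{[x]_{T_u}}^2 .
\]
The tree has at most $2B^r\le n$ nodes. We reach $n$ components by adding functions $\frac\mu2x_k^2$ of new coordinates, and we label all components in a uniformly random order. Assumption~\ref{ass} holds with $L=1+\mu$, $\sigma=\mu/n$ and $\Delta=2/n$, and $L/\sigma=\kappa$.

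The following remarks give the intuition. Call $t-\ip{v}{y}$ the \emph{deficit} of $y$.
\begin{itemize}
\item \textit{Why a plain chain fails.} The inequality $E_u\le0$ lets the deficit grow by a factor of at most $1+\lambda$. This slack is what hides the inequality behind the public constraints. But the factors multiply, so a chain of leaves constrains almost nothing after polylogarithmically many links.
\item \textit{Why the tree works.} The constraint $H\le0$ says that a typical selected child receives only an $O(1/b)$ fraction of the incoming deficit. The rest goes to unselected children and is not amplified. As a result, $b$ consecutive stages again satisfy $E_u\le0$, with the \emph{same} $\lambda$.
\item \textit{The exponent $1/2$.} One level of the tree multiplies the length of the chain by $b$ and the number of components by $B\approx b^2$.
\end{itemize}

\begin{theorem}[Lower Bound]\label{thm:lower}
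Let $\delta\in(0,1/2)$, $C\ge2$, $\kappa\ge n\ge2$ and $N=\min\{n,\kappa/n\}$. Consider the instances that satisfy Assumption~\ref{ass} with $s=s_0=(C\log_2n)^{O(1/\delta)}$ and $\Delta=2/n$. Suppose a randomized algorithm finds a $(1/n)$-solution on these instances with at most $n^C$ queries. Then, in the worst case:
\begin{enumerate}
\item[(a)] it uses at least $\lfloor N^{1/2-\delta}/s_0\rfloor$ rounds;
\item[(b)] if its order is oblivious, it uses at least $n\lfloor N^{1/2-\delta}/s_0\rfloor$ queries.
\end{enumerate}
\end{theorem}

Chains of hidden random directions originate with Nemirovski~\cite{nem} and are used in~\cite{ws,bs,dg}. Shielding them by a norm follows Bubeck, Jiang, Lee, Li and Sidford~\cite{bjlls}. In these constructions the length of the chain is limited by the dimension of a single function. The recursion above is what gives a polynomially long chain with components of polylogarithmic dimension.

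\subsection{The Complexity in Sparse and Asynchronous Settings}

Combining the three theorems answers the question of the introduction.

\begin{corollary}\label{cor}
Let $(\log n)^{\omega(1)}\le s\le n^{o(1)}$ and $2\le\Delta n\le n^{o(1)}$. Let $\kappa$ and $1/\epsilon$ lie between $n$ and $n^{O(1)}$, and let $1\le\tau\le n$. Up to factors $n^{o(1)}$, the randomized oracle complexity of Problem~\eqref{prob} is
\[
\begin{cases}
n+\tau\min\{\sqrt{\Delta\kappa},\sqrt n\},&\text{with overlap }\tau,\\
\min\{\sqrt{\kappa n},\,n^{3/2}\},&\text{for serial methods with oblivious order.}
\end{cases}
\]
\end{corollary}

For example, let $\Delta=2/n$ and $\kappa=n^{3/2}$. Every method based on uniform sampling then needs about $n^{5/4}$ queries. PLC needs about $n$, and it keeps this count up to $\tau\approx n^{3/4}$. No method keeps it for polynomially larger $\tau$.

\section{Conclusion}

We determined the exponents in the oracle complexity of sparse finite sums, both with overlapping queries and with oblivious sampling. Sparsity removes the polynomial dependence on $\kappa$ from the total number of queries, provided that the components are chosen adaptively. It does not remove it from the number of rounds until $\kappa$ reaches $n^2$.

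Three questions remain. Our bounds for overlap $\tau$ do not match when some coordinates are very frequent. Our lower bound does not determine the exponents for constant $s$. Finally, we do not know whether the query count of PLC can be reached with cheap, lock-free updates.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\noindent\textbf{Note.} Symbols introduced inside a proof are local to that proof.

\section{Useful Lemmas}

\begin{lemma}[Entropic Barrier]\label{lem:bar}
Let $P$ be a convex body of dimension at most $k$. Let $m(y)$ and $\Sigma(y)$ be the mean and covariance of the density proportional to $e^{-\ip yz}$ on $P$. Then $\varphi_P$ is finite exactly on $\operatorname{int}P$, the map $m$ is a bijection onto $\operatorname{int}P$, and $\nabla\varphi_P(m(y))=-y$. Moreover:
\begin{enumerate}
\item[(i)] $\norm y_{\Sigma(y)}^2\le k$, and $\ip y{m(y)-z}\le k$ for all $z\in P$.
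\item[(ii)] If $\norm{z-m(y)}_{\Sigma(y)^{-1}}<1$, then $z\in P$.
\item[(iii)] If $\delta=\norm{y'-y}_{\Sigma(y)}<1$, then $(1-\delta)^2\Sigma(y)\preceq\Sigma(y')\preceq(1-\delta)^{-2}\Sigma(y)$ and
\[
\norm{m(y')-m(y)+\Sigma(y)(y'-y)}_{\Sigma(y)^{-1}}\le\delta^2/(1-\delta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
$\varphi_P$ is a $k$-self-concordant barrier with Hessian $\Sigma(y)^{-1}$ at $m(y)$~\cite{be,chewi}. The claims are the standard properties of such a barrier and of its self-concordant conjugate~\cite[Chapter~4]{nesterov}.
\end{proof}

\begin{lemma}[Effect of a Cut]\label{lem:cut}
Let $\zeta\in\operatorname{int}P$.
\begin{enumerate}
\item[(i)] If the convex body $P'\subseteq P$ lies in a half-space whose interior misses $\zeta$, then $\varphi_{P'}\ge\varphi_P$ and
$\varphi_{P'}(z)\ge\varphi_P(\zeta)+\ip{\nabla\varphi_P(\zeta)}{z-\zeta}+0.45$ for all $z$.
\item[(ii)] If $U\subseteq P$ is a cube centered at $\zeta$, then $\varphi_P(\zeta)\le-\log\vol U$.
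\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim is clear from the definition. For $y=-\nabla\varphi_P(\zeta)$, the density in Lemma~\ref{lem:bar} is log-concave with mean $\zeta$. Every half-space containing the mean has mass at least $1/e$ (Gr\"unbaum's inequality, see~\cite{lv07}). So $P'$ has mass at most $1-1/e\le e^{-0.45}$. Use this $y$ in the supremum defining $\varphi_{P'}$.

(ii) Jensen's inequality gives $\int_Ue^{-\ip yz}dz\ge e^{-\ip y\zeta}\vol U$.
\end{proof}

\begin{lemma}[Maximal Inequality]\label{lem:max}
Let $T\le2^J$ and $\psi_0,\dots,\psi_{T-1}\in[0,4]$. Suppose vectors $\xi_i^t$ satisfy $\Ei\norm{\xi_i^{t'}-\xi_i^t}^2\le\psi_{t'}-\psi_t$ for $0\le t<t'<T$. Then $\Ei\max_t\norm{\xi_i^t-\xi_i^0}^2\le4J^2$.
\end{lemma}
\begin{proof}
This is the Rademacher--Menshov argument. The interval $[0,t]$ splits into at most $J$ dyadic intervals. So the maximum is at most $J$ times the sum of the squared increments of $\xi_i$ over all dyadic intervals in $[0,T-1]$. There are at most $J$ dyadic lengths. After averaging over $i$, the terms of one length telescope to at most $4$.
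\end{proof}

\begin{lemma}[Sampling, \cite{lv06}]\label{lem:samp}
Suppose a log-concave density on $\R^k$ has mean of norm at most $1/100$ and covariance between $I/2$ and $2I$. Its mean and covariance can be estimated to accuracy $\eta$, in Euclidean and operator norm, with failure probability $\nu$, from $\poly(k,1/\eta,\log(1/\nu))$ evaluations of the unnormalized density.
\end{lemma}

We also use two standard tail bounds. If $v$ is a uniform unit vector in $\R^p$ and $z$ is fixed, and if $Y$ is a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{tails}
\Pr[\ip vz>\beta\norm z]\le e^{-p\beta^2/2},\qquad\Pr[Y\ge\theta]\le2^{-\theta}\quad\text{for }\theta\ge6\,\mathbb EY.
\end{equation}

\section{Proofs for Section~\ref{sec:upper}}

\subsection{Proof of Theorem~\ref{thm:plc}}

Fix an epoch with $\norm{\tilde X-X^*}\le R$. The definitions give
\begin{gather}
\Ei\norm{\xi_i(X)-\xi_i(X')}^2\le\norm{X-X'}^2/R^2,\label{local}\\
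R^2\,Q(\xi_i(X)-\xi_i(X'))=\ip{g_i-g_i'}{x-x'}-\tfrac1L\norm{g_i-g_i'}^2.\label{Qid}
\end{gather}
The gradient of a convex $L$-smooth function is cocoercive. So by~\eqref{Qid},
\begin{equation}\label{coco}
Q(\pi-\pi')\ge0\quad\text{for any two graph points of the same component.}
\end{equation}
In particular, along the graph, $e$ is a monotone and $\sqrt K$-Lipschitz function of $a$. Taking $X'=\tilde X$ in~\eqref{Qid} and averaging, we get for $X\in\mathcal A$
\begin{equation}\label{Gamma}
\Gamma(X,\rho)=\frac{\norm{X-\tilde X}^2}{R^2}+\frac{\ip{\Ei\tilde g_i}{x-\tilde x}}{R^2}+\Ei\rho_i .
\end{equation}
Hence $\mathcal C=\{(X,\rho):X\in\mathcal A,\ \Gamma\le-2\eta\}$ is closed and convex, and it is fixed during the epoch. Let $\psi=\inf_{\mathcal C}\Psi\ge0$. The sublevel sets of $\Psi$ are compact, so $\psi$ is attained when it is finite. Both cuts and doublings can only increase $\Psi$ pointwise.

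\begin{lemma}[Initial Graph Points]\label{lem:seed}
A graph point $\pi_i$ with $\norm{\pi_i}\le3\norm{\xi_i(X^*)}+1$ can be found with $O(|T_i|\ell)$ queries to $f_i$. These points satisfy $\Ei\norm{\pi_i}^2\le16$.
\end{lemma}
\begin{proof}
On the graph, $e=\nabla h(a)$, where $h$ is obtained from $f_i$ by a known shift, scaling and linear term. Let $a^\circ$ minimize $h(a)+\frac12\norm a^2$. Then $\xi^\circ=(a^\circ,-a^\circ)$ is a graph point. For any graph point $\xi=(a,e)$, monotonicity gives
\[
\norm{\xi-\xi^\circ}^2\le\norm{(a-a^\circ)+(e+a^\circ)}^2=\norm{a+e}^2\le2\norm\xi^2.
\]
Thus $\norm{\xi^\circ}\le3\norm{\xi_i(X^*)}\le3\sqrt n$, by~\eqref{local}.

Run the center of gravity method on $h+\frac12\norm\cdot^2$ over the ball of radius $3\sqrt n$. After $j$ queries its error is at most a constant times $(1-1/e)^{j/|T_i|}$ times the range of the function~\cite[Theorem~2.1]{bubeck}, and this range is $O(n\sqrt K)$. By strong convexity, $O(|T_i|\ell)$ queries give $\norm{a-a^\circ}\le1/(2\sqrt K)$. The graph point above $a$ is then within distance $1$ of $\xi^\circ$. The last claim follows from $\Ei\norm{\xi_i(X^*)}^2\le1$ and Minkowski's inequality.
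\end{proof}

\textbf{(I) The target.} Strong convexity and cocoercivity give, for every $x$,
\begin{equation}\label{dist}
\norm{X(x)-X^*}^2\le2\ip{\nabla F(x)}{x-x^*}.
\end{equation}
Let $x^+$ minimize $F(x)+\frac\sigma2\norm{x-\tilde x}^2$, and let $X^+=X(x^+)$. Then $X^+\in\mathcal A$ and
\[
\norm{X^+-X^*}^2\le2\sigma\ip{\tilde x-x^+}{x^+-x^*}\le\tfrac\sigma2\norm{\tilde x-x^*}^2\le R^2/2.
\]
So $\norm{X^+-\tilde X}^2\le3R^2$. Put $\rho_i^+=Q(\xi_i(X^+))$ and $\zeta_i^+=(\xi_i(X^+),\rho_i^+)$. Then $\Gamma(X^+,\rho^+)=0$, and~\eqref{coco} gives $c_\pi(\zeta_i^+)\ge0$ for every graph point $\pi$.

\textbf{(II) The weights stay small.} In each iteration of the loop, $\Psi\le4$ gives $\Ei\norm{\xi_i}^2\le4$. Hence $\norm{\xi_i-\pi_i}^2\le(2\sqrt n+4\sqrt n)^2=36n$, and each weight is doubled at most $\log_2(72n)$ times. So there are at most $2^J$ doubling iterations, where $J=\lceil\log_2(n\log_2(72n))\rceil$.

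Number the doubling iterations $t=0,1,\dots$, with functions $\Psi_t$, minimizers $(X^t,\rho^t)$ and values $\psi_t$. The function $\Psi_t$ is $\norm{X-\tilde X}^2/R^2$ plus a convex function. So for $t<t'$,
\[
\psi_{t'}\ge\Psi_t(X^{t'},\rho^{t'})\ge\psi_t+\norm{X^{t'}-X^t}^2/R^2 .
\]
By~\eqref{local}, Lemma~\ref{lem:max} applies to $\xi_i^t=\xi_i(X^t)$. Minkowski's inequality then gives $\Ei\max_t\norm{\xi_i^t-\pi_i}^2\le(2J+2+4)^2$. A weight that has been doubled is at most $2\max_t\norm{\xi_i^t-\pi_i}^2$, and the initial weights have average $2$. Therefore, at all times,
\[
\Ei w_i\le W\triangleq2+2(2J+6)^2=O(\ell^2).
\]

\textbf{(III) The target has $\Psi\le4$.} We have $\norm{\xi_i(X^+)}^2\le3n$ and $|\rho_i^+|\le4.5n\sqrt K$. So $\mathcal B_i$ contains the unit ball around $\zeta_i^+$. Each graph point $\pi=(a,e)$ used in a cut has $\norm a\le4\sqrt n$. Comparing it with the graph point $\xi_i(X^+)$ gives $\norm\pi\le12\sqrt{nK}$. The gradient of $c_\pi$ thus has norm at most $1+(\sqrt K+2)\norm\pi\le37K\sqrt n$.

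Since $c_\pi(\zeta_i^+)\ge0$, the polytope $P_i$ always contains the ball of radius $\eta/(37K\sqrt n)$ around $\zeta_i^+$. Lemma~\ref{lem:cut}(ii), applied to an inscribed cube, gives
\[
\varphi_i(\zeta_i^+)\le|T_i|\ell_0,\qquad \ell_0\triangleq3\log\big(222(nK)^{3/2}\sqrt{3s}/\eta\big)=O(\ell).
\]
We fix $\alpha=1/(W\ell_0)$. Then $\Psi(X^+,\rho^+)\le3+1=4$ at all times.

\textbf{(IV) Progress in a round.} Consider an iteration that makes queries, so that $\norm{\xi_i-\pi_i}^2\le w_i$ for all $i$. The initial cut and the bound $Q(\xi)\le\frac{\sqrt K}2\norm\xi^2$ give
\[
Q(\xi_i)-\rho_i\le\eta+Q(\xi_i-\pi_i)\le\sqrt K\,w_i .
\]
The left side has average $-\Gamma\ge2\eta$, and it is less than $\eta$ outside $S$. Hence
\begin{equation}\label{heavy}
\frac1n\sum_{i\in S}w_i\ge\frac\eta{\sqrt K}.
\end{equation}
For $i\in S$, the new graph point $\pi$ has the same $a$-coordinate as $\xi_i$. So $Q(\xi_i-\pi)\le0$ and $c_\pi(\xi_i,\rho_i)\le-\eta$. Thus Lemma~\ref{lem:cut}(i) applies at $(\xi_i,\rho_i)$.

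In $\Psi$, replace $\varphi_i$ by its tangent at $(\xi_i,\rho_i)$ for each $i\in S$. The result is convex, with the same value and gradient at $(X,\rho)$. Its minimum over $\mathcal C$ is therefore still $\psi$. By Lemma~\ref{lem:cut}(i), the round increases $\psi$ by at least
\[
\frac{0.45\alpha}n\sum_{i\in S}\frac{w_i}{|T_i|}\overset{(\star)}\ge0.45\alpha\max\Big\{\frac{|S|}Z,\frac\eta{s\sqrt K}\Big\},
\]
where $(\star)$ uses $w_i\ge n|T_i|/Z$ and~\eqref{heavy}. Before the last round $\psi\le4$. So the loop makes $n+O(Z/\alpha)=O(Z\ell^3)$ queries in $O(s\sqrt K\ell^3)$ rounds. These bounds also cover Lemma~\ref{lem:seed}.

\textbf{(V) The new snapshot.} By (I) and (III), the choice after the loop is possible. The midpoint of the chosen $(X,\rho)$ and $(X^+,\rho^+)$ has $\Psi\le4$, and its first part lies in $\mathcal A$. The loop has ended, so $\Gamma>-2\eta$ there. By~\eqref{Gamma}, this value of $\Gamma$ is at most $-\norm{X-X^+}^2/(4R^2)$. Therefore
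\[
\norm{X-X^*}\le\big(\sqrt{8\eta}+1/\sqrt2\big)R\le0.9R .
\]

Finally, the first radius $R_0$ is valid by~\eqref{dist} and $\norm{x^*}\le\norm{\nabla F(0)}/\sigma$. Since $F$ is $\Delta L$-smooth, $R_0^2\le4K(F(0)-F(x^*))$ and $F(\tilde x)-F(x^*)\le KR^2/2$. It suffices to choose $\mathcal S$ with $2K^2(0.81)^{\mathcal S}\le\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:ipm}}

\textbf{Normalization.} The cube $\norm x_\infty\le\norm{\nabla F(0)}/\sigma$ contains $x^*$. Let $D_i$ be the diagonal matrix of~\cite{mania}, which vanishes outside $T_i$ and holds the inverse frequencies of the coordinates on $T_i$. Then $\Ei D_i=I$ and $\norm{D_i}\le n$. Subtract $f_i(0)+\ip{\nabla f_i(0)-D_i\nabla F(0)}x$ from $f_i$, which changes $F$ by a constant. On the cube we now have
\[
|f_i|\le(\kappa s+n\sqrt s)\norm{\nabla F(0)}^2/\sigma\le\poly(n,s,\kappa)\,(F(0)-F(x^*)).
\]
After shifting and scaling, $0\le f_i\le1$ on $[-1,1]^{T_i}$, and we need additive error $\epsilon'=\epsilon/\poly(n,s,\kappa)$.

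Put $k=s+1$ and $P_i=\{(z,r):z\in[-1,1]^{T_i},\ f_i(z)\le r\le H\}$, for a large absolute constant $H$. One query tests membership in $P_i$. Let $\mathcal W$ be the subspace of all $\zeta=(([x]_{T_i},r_i))_{i\in[n]}$, and define $c$ by $\ip c\zeta=\sum_ir_i$.

We maintain $t>0$, $\zeta\in\mathcal W$ and $y\in tc+\mathcal W^\perp$. Let $m_i,\Sigma_i$ be the mean and covariance from Lemma~\ref{lem:bar} for $P_i$ and $y_i$. Set
\[
\gamma_i=\norm{\zeta_i-m_i}_{\Sigma_i^{-1}},\qquad\lambda=100\ln(2n),\qquad\Phi=\sum_ie^{\lambda\gamma_i}.
\]
We will keep $\Phi\le16n^2$, which implies $\gamma_i\le1/20$. Then $\zeta_i\in P_i$ by Lemma~\ref{lem:bar}(ii). For the point $\zeta^*$ given by $x^*$ and $r_i=f_i(x^*)$, Lemma~\ref{lem:bar}(i) yields
\[
tn\,(F(x)-F(x^*))\le\ip y{\zeta-\zeta^*}\le n(\sqrt k+k).
\]
So we can stop once $t\ge2k/\epsilon'$.

\textbf{Start.} Take $t=H^{-2}$, $y=tc$ and $\zeta_i=(0,H/2)$. Relative to the uniform law on the box $[-1,1]^{T_i}\times[0,H]$, the density on $P_i$ is within $O(H^{-1/2})$ of $1$ in $L^2$. Under the uniform law, the fourth moment of a centered linear form is at most three times its squared variance. By Cauchy--Schwarz, the two means and covariances agree to relative error $O(H^{-1/2})$. For large $H$ we get $\gamma_i\le1/100$ and $\Phi\le2n^2$.

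\textbf{One iteration.} Let $\eta$ be such that $\lambda\eta$ is a small absolute constant. Suppose we have estimates with
\begin{equation}\label{est}
\norm{\hat m_i-m_i}_{\Sigma_i^{-1}}\le\eta,\qquad e^{-\eta}\Sigma_i\preceq\hat\Sigma_i\preceq e^\eta\Sigma_i .
\end{equation}
Then $\hat\gamma_i=\norm{\zeta_i-\hat m_i}_{\hat\Sigma_i^{-1}}$ is within $2\eta$ of $\gamma_i$. Let $S=\{i:\hat\gamma_i\ge1/100\}$. For $i\in S$ put
\[
\alpha_i=\eta\,e^{\lambda\hat\gamma_i}\Big(\sum_{j\in S}e^{2\lambda\hat\gamma_j}\Big)^{-1/2},\qquad d_i=-\alpha_i(\zeta_i-\hat m_i)/\hat\gamma_i,
\]
and let $\alpha_i=0$, $d_i=0$ otherwise. Let $\hat\Sigma$ be block diagonal with blocks $\hat\Sigma_i$. Write $d=\dot\zeta+\hat\Sigma\dot y$ with $\dot\zeta\in\mathcal W$ and $\dot y\in\mathcal W^\perp$. The two terms are $\hat\Sigma^{-1}$-orthogonal, so $\norm{\dot y}_{\hat\Sigma}\le\eta$. With $h=\eta/(20\sqrt{nk})$, update
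\[
\zeta'=\zeta+\dot\zeta,\qquad y'=(1+h)y+\dot y,\qquad t'=(1+h)t .
\]

Let $\delta_i=\norm{\dot y_i}_{\Sigma_i}$ and $\delta_0=h\sqrt k$, so that $\norm{hy_i}_{\Sigma_i}\le\delta_0$ and $\delta_i+\delta_0\le2\eta$. By Lemma~\ref{lem:bar}(iii),
\[
\zeta_i'-m_i'=(\zeta_i-m_i+d_i)+(\Sigma_i-\hat\Sigma_i)\dot y_i+h\Sigma_iy_i+\mathrm{rem}_i .
\]
In the $\Sigma_i^{-1}$-norm the four terms are at most $\gamma_i-0.9\alpha_i$, $2\eta\delta_i$, $\delta_0$ and $4\eta(\delta_i+\delta_0)$. For the first bound we used $(\gamma_i-\eta)/\hat\gamma_i\ge0.9$ on $S$. Passing to the new norm costs a factor $(1-\delta_i-\delta_0)^{-1}$. Since $\gamma_i\le1/20$, we obtain
\[
\gamma_i'\le\gamma_i-0.9\alpha_i+u_i,\qquad u_i=\delta_i/10+2\delta_0,\qquad\norm u\le\eta/4 .
\]

Let $v_i=e^{\lambda\gamma_i}$. As $\lambda\eta$ is small, $\sum_iv_i\alpha_i\ge0.9\eta\norm{[v]_S}$. Hence
\[
\Phi'-\Phi\le\lambda\sum_iv_i(1.1u_i-0.8\alpha_i)\le0.3\lambda\eta\big(\norm{[v]_{S^c}}-\norm{[v]_S}\big).
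\]
Outside $S$ we have $v_i\le4n$. If $\Phi\ge8n^2$, it follows that $\norm{[v]_S}\ge4n^{3/2}\ge\norm{[v]_{S^c}}$, and so $\Phi'\le\Phi$. Otherwise $\Phi'\le2\Phi\le16n^2$. The invariant is preserved, and there are $O(h^{-1}\log(k/\epsilon'))=\tO(\sqrt{nk})$ iterations.

\textbf{Maintaining~\eqref{est}.} To \emph{refresh} $i$ is to compute estimates that satisfy~\eqref{est} with $\eta/10$ in place of $\eta$. We do this at the start, and whenever $y_i$ has traveled a total $\hat\Sigma_i$-length of more than $\eta/10$ since its last refresh. Between refreshes, Lemma~\ref{lem:bar}(iii) gives~\eqref{est}.

The previous estimates, or the box at the start, put the density in the position required by Lemma~\ref{lem:samp}. So a refresh takes $\tO(\poly(s))$ queries, with failure probability small enough for a union bound. All refreshes of an iteration run in parallel, which gives the round count. The total length traveled in one iteration is at most $e^{\eta/2}\sum_i(\delta_i+\delta_0)\le2\eta\sqrt n$. So after the start there are on average at most $20\sqrt n$ refreshes per iteration, which gives the query count. \qed

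\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

If $N<B^2$, both claims are empty because $s_0\ge B$. Otherwise we use the random instance of Section~\ref{sec:lower}. Its parameters satisfy
\[
1\le\omega_k\le\sqrt e,\quad(1+\lambda)^b=1+\lambda\bar\omega,\quad b\le\bar\omega\le1.3b,\quad\lambda\le\tfrac14,\quad\tfrac1{12b^2}\le\beta\le\tfrac1{24},\quad p\beta^2/2\ge\Lambda .
\]
The first two lemmas show that a solution must be correlated with $v_D$. The third shows that $v_D$ is hard to learn.

\begin{lemma}[Composition]\label{lem:comp}
Let $u$ be an internal node, and let $E_{kh}$ be the form $E$ of its selected child for $(k,h)$. With $\gamma=(2+\lambda)\beta\le\lambda$,
\[
E_u=\frac1m\sum_{k,h}\omega_k\big[E_{kh}+(1+\lambda)I_{kh}+O_{kh}\big]+(\lambda-\gamma)H .
\]
\end{lemma}
\begin{proof}
The vectors $y_{kh}^\pm$ cancel in the bracket, which equals $(1+\lambda)a_{k-1}-a_k-(\lambda-\gamma)t_{kh}-\gamma t$. With the weights $\omega_k$, the terms in $a$ telescope to $(1+\lambda\bar\omega)a_0-a_b$. Adding $(\lambda-\gamma)H$ cancels the $t_{kh}$. What remains is
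\[
a_0-a_b-\Big(\gamma\bar\omega+\frac{\lambda-\gamma}2\Big)(t-a_0).
\]
Since $\gamma(2\bar\omega-1)=\lambda$, the coefficient in parentheses is $\lambda$. So this expression equals $E_u$.
\end{proof}

\begin{lemma}[Gap]\label{lem:gap}
If the root variable $y^+$ of $x$ satisfies $\ip{v_D}{y^+}\le\beta\norm{y^+}$, then $x$ is not a $(1/n)$-solution.
\end{lemma}
\begin{proof}
Define $x^\circ$ as follows. In an active node, $t=1$ and each vector equals the $v_j$ of its time $j$. All other variables are zero. The constraints~\eqref{public} hold, and all hidden constraints of active nodes hold with equality. So $[x^\circ]_{T_u}\in\mathcal K_u$ for every $u$. There are $(bm)^j$ active nodes at depth $j$, which gives $\norm{x^\circ}^2\le4(bm)^r$. Also $1/\mu\ge B^{r+1}-1\ge10bB^r$. Therefore
\[
nF(x^*)\le\mu\norm{x^\circ}^2\le\frac{0.4}{b\,q^r}\le\frac1{60bD}.
\]
Every $\mathcal K_u$ other than that of the root contains $0$. So $nF(0)\le\frac12\norm{[x^\circ]_{T_{\rm root}}}^2\le2bm$.

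Next we bound $F(x)$ from below. Let $G_u=E_u$ for an active leaf, and $G_u=E_u-\frac1m\sum_{k,h}\omega_kE_{kh}$ for an active internal node. By Lemma~\ref{lem:comp}, $G_u\le0$ on $\mathcal K_u$. Each form $E$ has squared norm at most $3$, so $G_u$ has squared norm at most $3(1+eb/m)\le3b$. Expanding from the root gives
\[
E_{\rm root}=\sum_{u\text{ active}}\chi_uG_u,\qquad0<\chi_u\le(\sqrt e/m)^{\operatorname{depth}(u)},\qquad\sum_u\chi_u^2\le\sum_{j=0}^r(eb/m)^j\le2D .
\]
Let $\varrho^2=\sum_u\dist^2([x]_{T_u},\mathcal K_u)$. Cauchy--Schwarz gives $E_{\rm root}(x)\le\sqrt{6bD}\,\varrho$.

On the other hand, the root triple of $x$ is within distance $\varrho$ of a triple $(1,v_0,y)$ with $\norm y\le1$. By the hypothesis,
\[
E_{\rm root}(x)\ge(1+\lambda)(1-\varrho)-\beta(1+\varrho)-\lambda(1+\varrho)\ge0.9-1.6\varrho .
\]
Since $bD\ge4$, the two bounds give $\varrho^2\ge1/(14bD)$, and so $nF(x)\ge1/(28bD)$. Using $F(x^*)\ge0$,
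\[
\frac{F(x)-F(x^*)}{F(0)-F(x^*)}\ge\frac1{53bD\cdot2bm}\ge\frac1{5BD}>\frac1{B^{r+1}}\ge\frac1n .\qedhere
\]
\end{proof}

We now give every random choice a \emph{date}. The vector $v_j$ has date $j$. The selections of a node are dated by the start of its interval. A hidden constraint is dated by the latest $v_j$ that appears in it. If a node starts no later than $J$, the data of date at most $J$ determine whether it is active. They also determine all its hidden constraints of date at most $J$.

\begin{lemma}[Hiding]\label{lem:hide}
Condition on the data of date at most $J$. Let $u$ be any node other than a leaf with interval $[J,J+1]$, and fix $z\in\mathcal M_u$. With probability at least $1-Be^{-\Lambda}$, the point $z$ satisfies all hidden constraints of $u$ of date greater than $J$.
\end{lemma}
\begin{proof}
By~\eqref{public}, $I_{kh}>0$ implies $\ip{v_{j_{k-1}}}{z'}>\beta\norm{z'}$ for $z'=y_{k-1}-y_{kh}^-$. The vector $v_{j_{k-1}}$ is independent of the selections and of the earlier data. So by~\eqref{tails} this has probability at most $e^{-\Lambda}$. The same holds for $O_{kh}$.

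A leaf $[j,j+1]$ whose constraint has date greater than $J$ has $j>J$ by hypothesis. Since $(2+\lambda)\beta\le\lambda$, the event $E_u>0$ implies $\ip{v_j}{y^-}>\beta t$ or $-\ip{v_{j+1}}{y^+}>\beta t$. Each has probability at most $e^{-\Lambda}$, because $\norm{y^\pm}\le t$.

If $H$ has date greater than $J$, so do $v_{j_0}$ and the selections of $u$. For $t=0$ we have $H=0$, so let $t>0$. With probability at least $1-e^{-\Lambda}$ we have $a_0\ge-\beta t$. Since $(\bar\omega-\frac12)\beta\le\frac1{16}$, in that case
\[
H=\frac1m\sum_{k,h}\omega_kt_{kh}-\Big(\bar\omega-\frac12\Big)a_0-\frac t2\le\Big(\frac{\sqrt e}mY-\frac7{16}\Big)t,\qquad Y=\sum_{k,h}\frac{t_{kh}}t .
\]
So $H>0$ forces $Y\ge m/4$. By~\eqref{public}, $Y$ is a sum of independent $[0,1]$-valued variables with mean $bm/q=m/24$. By~\eqref{tails}, $\Pr[Y\ge m/4]\le2^{-m/4}\le e^{-\Lambda}$.

In all, there are at most $2bm+2\le B$ bad events.
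\end{proof}

\textbf{An idealized run.} Fix the labels and the coins of the algorithm. We run it against a modified oracle that has a counter $J$, initially $0$.
\begin{itemize}
\item A query to a padding component, or to a leaf with interval $[J,J+1]$, is answered truthfully.
\item A query to any other node $u$ is answered with $\mathcal K_u$ replaced by the larger set that omits the hidden constraints of date greater than $J$.
\item After a round in which an active leaf with interval $[J,J+1]$ was queried, $J$ increases by one.
\end{itemize}
This run can be simulated by drawing the data of date $j$ only in the round that raises the counter to $j$. So at the start of each round, the data of date greater than $J$ are independent of the past.

For a query of the second kind, let $z\in\mathcal M_u$ be the projection of the query point onto the larger set. It is determined by the past and the data of date at most $J$. By Lemma~\ref{lem:hide}, $z\in\mathcal K_u$ except with probability $Be^{-\Lambda}$. In that case $z$ is also the projection onto $\mathcal K_u$, so the value and gradient returned are the true ones.

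If the idealized run ends with $J<D$, then $v_D$ is drawn after the output. So the hypothesis of Lemma~\ref{lem:gap} holds except with probability $e^{-\Lambda}$. Since $(n^CB+1)e^{-\Lambda}\le2e^{-3}<1/10$, the real algorithm satisfies
\begin{equation}\label{succ}
\Pr[\text{success}]\le\Pr[J=D\text{ at the end of the idealized run}]+\tfrac1{10}.
\end{equation}

We also have $m\le b^\delta$, $B\le b^{2+\delta}$ and $B^r>N/B^2$. Hence
\begin{equation}\label{size}
\frac D{m^r}\ge D^{1-\delta}\ge(B^r)^{\frac{1-\delta}{2+\delta}}\ge(B^r)^{\frac12-\delta}\ge\frac{N^{1/2-\delta}}B\ge\frac{40N^{1/2-\delta}}{s_0}.
\end{equation}

\textbf{(a)} The counter increases at most once per round. With fewer than $D$ rounds, \eqref{succ} bounds the success probability by $1/10$. The claim follows from~\eqref{size}.

\textbf{(b)} Treat each query as a round. Condition on the index sequence and on all selections, so that the counter depends only on the labels. Let $A_j$ be the set of active leaves with interval $[j-1,j]$. These sets are disjoint, each has $m^r$ elements, and together they have at most $n/2$.

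The labels of $A_1,\dots,A_{j-1}$ determine when the counter reaches $j-1$. Call step $j$ \emph{short} if a label of $A_j$ occurs among the next $\lfloor n/(20m^r)\rfloor$ indices. Given the earlier labels, each label of $A_j$ is uniform over at least $n/2$ values. So step $j$ is short with probability at most $1/10$.

By Markov's inequality, with probability at least $4/5$ fewer than $D/2$ steps are short. In that case, reaching $J=D$ takes more than $nD/(40m^r)$ queries. By~\eqref{succ}, an algorithm with at most this many queries succeeds with probability at most $3/10$. The claim follows from~\eqref{size}. \qed

\subsection{Proof of Corollary~\ref{cor}}

\textbf{Upper bounds.} With overlap $\tau$, apply the conversion of Section~\ref{sec:not} to Theorems~\ref{thm:plc} and~\ref{thm:ipm}. For oblivious order, the serial method of~\cite[Theorem~1]{zsc} uses only uniform samples and full passes. It reaches expected relative error $\epsilon/3$ with $\tO(n+\sqrt{\kappa n})$ queries, which suffices by Markov's inequality. Alternatively, one cyclic pass simulates a round of Theorem~\ref{thm:ipm}, which gives $n^{3/2+o(1)}$ queries.

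\textbf{Lower bounds.} For large $n$, every algorithm needs at least $n/2$ queries. To see this, take $f_i=\frac L2(x_i-a_i)^2$ with independent random signs $a_i$. A $(1/n)$-solution has $\sum_i(x_i-a_i)^2\le1$. But each unqueried coordinate independently has error at least $1$ with probability at least $1/2$.

Now fix $\delta>0$ and take $C=2$. For large $n$ we have $s_0\le s$, so Theorem~\ref{thm:lower} applies. Together with the bound $n/2\ge\tau/2$, it gives $(n+\tau\sqrt N)\,n^{-\delta-o(1)}$ queries with overlap $\tau$, and $n\sqrt N\,n^{-\delta-o(1)}$ queries with oblivious order. Finally $\delta$ is arbitrary, and $\Delta\kappa$ is within a factor $n^{o(1)}$ of $\kappa/n$. \qed

\end{document}
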